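# EIGENVALUE CLUSTERING IN THE MAX-CUT RELAXATION ON GRIDS AND PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral bundle method solves the semidefinite relaxation of max-cut by minimizing a maximal eigenvalue. On toroidal grids it is slowed down by eigenvalues that crowd just below the optimal one. We ask how much of this crowding is forced by the graph, and how far the edge weights can separate a multiple optimal eigenvalue from the rest of the spectrum.

For arbitrary weights of either sign, the sum of the $k$ smallest eigenvalues of the optimal slack matrix is at most the corresponding sum for the Laplace matrix with absolute weights. On the $p\times q$ toroidal grid, $p\ge q\ge3$, the supremum of the relative spectral gap over all nonzero edge weights has exact order $\min\{1/p,\,q^2/p^2\}$. On planar graphs of bounded degree with $n$ vertices, dual nondegeneracy forces a gap of $O(n^{-1/2})$, and this order is attained. On a connected graph of diameter $D$, polynomially conditioned instances have gap $O(D^{-2}\log^2 n)$. Finally, for independent, identically distributed bounded weights whose support contains a neighborhood of zero, the expected resolvent trace on large tori exceeds that of the unweighted Laplace matrix by an unbounded factor.

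**Key words.** eigenvalue optimization, semidefinite programming, max-cut, spectral gap, toroidal grids, spectral bundle method.

**AMS subject classifications.** 90C22, 05C50; Secondary 15A42, 65F15.

**1. Introduction.** Minimizing the maximal eigenvalue of an affine matrix function tends to make that eigenvalue multiple. Much is known about the multiplicity. Pataki [16] bounds the rank of extreme solutions, Alizadeh, Haeberly, and Overton [2] describe the generic situation, and recent work [4, 15] studies the rank on dense random instances. For the cost of a computation a second quantity matters as much, namely the distance from the optimal eigenvalue to the next one. It governs the usual convergence estimates for Lanczos methods, and it enters the linear convergence analysis of spectral bundle methods by Ding and Grimmer [8].

The experiments of Helmberg and Rendl [10, §7] show how small this distance can be. Their instance $G_{11}$ is a $100\times8$ toroidal grid with weights $\pm1$. At termination its thirty largest eigenvalues lie in an interval of length $0.0024$. For the random graph $G_1$ of the same order the length is $0.79$. The grid has less than a tenth of the edges and takes ten times as long to solve. Helmberg and Rendl suggest that the maximum cut is not unique and that the objective function is therefore flat.

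This raises the question whether other weights could remove the cluster. For nonnegative cost matrices the optimal slack matrix is a Laplace matrix, and the answer is part of spectral graph theory. For weights of both signs it is not even clear that the gap has to be small. The optimal eigenvalue may be multiple, and the eigenvalues that would be close to it may coincide with it.

We show that clustering is a property of the graph. The partial sums of the eigenvalues of the optimal slack matrix never exceed those of the Laplace matrix with absolute weights. This holds whether or not the maximum cut is unique. On the $p\times q$ torus, $p\ge q\ge 3$, with nonzero weights it bounds the relative gap by a constant times

$$\min\{1/p,\;q^2/p^2\}.$$

Our main result is that this is the exact order of the best possible gap. On a square torus suitable weights therefore achieve $1/p$, whereas the Laplace matrix has $1/p^2$. They do so on an open set of instances with unique, strictly complementary solutions. The same construction shows that $n^{-1/2}$ is the exact order for dual nondegenerate instances on planar graphs of bounded degree.

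Two further results complete the picture. First, gaps of this size have a price: on a connected graph the nondegeneracy constant is exponentially small in the diameter times the square root of the gap. Second, bounded random weights whose support contains a neighborhood of zero produce more small eigenvalues than the unweighted Laplace matrix, by an unbounded factor in an averaged sense.

We know of no earlier gap bounds of this kind for weights of both signs. Göring, Helmberg, and Wappler [9] relate optimal eigenspaces to separators in a different eigenvalue problem, and Lee, Dhar, and Young [13] study random grid instances numerically as spin glasses with infinitely many components.

Several of our tools are borrowed. Multiplying a solution by a slowly varying function is the idea behind the theorem of Mermin and Wagner [14], and the majorization step is that of Bapat and Sunder [3]. The diameter bound extends the Chebyshev argument of Chung, Faber, and Manteuffel [5] to multiple eigenvalues. Sums of squares over triangles were used by Colin de Verdière [7] to obtain high multiplicity on planar graphs. Our way of opening a gap in them is modeled on Landau levels in strained lattices, see e.g. [17]. The determinant argument for random weights goes back to Colding and Minicozzi [6] and Kleiner [12].

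In §2 we define the gap and collect some elementary facts. The comparison with the Laplace matrix is proved in §3 and the diameter bound in §4. Section 5 constructs the extremal weights, and §6 treats random weights. Open questions are listed in §7. An appendix explains the notation.

**2. The relaxation and its spectral gap.** Let $G$ be a graph with $n$ vertices and edge set $E$. A *cost matrix on $G$* is a symmetric matrix $C=(c_{ij})$ with zero diagonal and $c_{ij}=0$ for $ij\notin E$. We call the $c_{ij}$, $ij\in E$, the weights and put $\bar c=\max|c_{ij}|$. The relaxation and its dual are

$$
\text{(PMC)}\quad \begin{array}{ll}\max&\langle C,X\rangle\\ \text{s.t.}&\operatorname{diag}(X)=e\\&X\succeq0,\end{array}
\qquad
\text{(DMC)}\quad \begin{array}{ll}\min&e^Ty\\ \text{s.t.}&Z=\operatorname{Diag}(y)-C\\&Z\succeq0.\end{array}
$$

Both are strictly feasible, so a feasible pair is optimal if and only if $ZX=0$. In that case $y=\operatorname{diag}(CX)$. Hence the dual solution $y^*$ is unique. From now on $Z$ is the optimal slack matrix and $X$ is any optimal primal matrix.

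The spectral bundle method minimizes

$$f(y)=n\lambda_{\max}(C-\operatorname{Diag}(y))+e^Ty,$$

whose minimum $f^*=e^Ty^*$ is attained at $y^*$. The eigenvalues $z_1\le\dots\le z_n$ of $Z$ are the distances of the eigenvalues of $C-\operatorname{Diag}(y^*)$ from the maximal one. For $C\ne0$ we define the *multiplicity* $r$ and the *relative gap* $\kappa$ by

$$r=\dim\ker Z,\qquad \kappa=z_{r+1}/z_n .$$

The principal submatrix of $Z$ on an edge $ij$ is positive semidefinite, and its two eigenvalues differ by at least $2|c_{ij}|$. Thus

$$z_n\ge2\bar c.\tag{2.1}$$

The *nondegeneracy constant* is

$$\sigma=\min\{\|\operatorname{diag}(H)\| : H=H^T,\ ZH=0,\ \|H\|_F=1\}.$$

The condition $\sigma>0$ is dual nondegeneracy in the sense of [2]. It implies $\binom{r+1}2\le n$. It also implies that $X$ is unique, since the difference of two solutions has zero diagonal and is annihilated by $Z$. We call $C$ *regular* if $\sigma>0$ and $\operatorname{rank}X=r$.

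If $Y$ is symmetric and $ZY=0$, then $Z\circ Y$ has zero row sums. Therefore

$$\varphi^T(Z\circ Y)\varphi=\sum_{ij\in E}c_{ij}Y_{ij}(\varphi_i-\varphi_j)^2\qquad\text{for all }\varphi\in\mathbb R^n.\tag{2.2}$$

The next two lemmas turn a positive semidefinite matrix into an open set of instances.

LEMMA 2.1. *Let $Z_0\succeq0$ be a nondiagonal matrix whose off-diagonal entries vanish outside $E$. Let $X_0\succeq0$ have range $\ker Z_0$ and diagonal entries in $[\alpha,\beta]$, $\alpha>0$. Assume that no symmetric $H\neq0$ satisfies $Z_0H=0$ and $\operatorname{diag}(H)=0$. Then there is a regular cost matrix on $G$ with multiplicity $r=\dim\ker Z_0$ and*

$$\kappa\ge\frac\alpha\beta\cdot\frac{\lambda_{r+1}(Z_0)}{\lambda_n(Z_0)}.$$

*Proof.* Put $\Lambda=\operatorname{Diag}(\operatorname{diag}X_0)^{1/2}$, $Z=\Lambda Z_0\Lambda$, $X=\Lambda^{-1}X_0\Lambda^{-1}$, and $C=\operatorname{Diag}(\operatorname{diag}Z)-Z$. The pair is feasible, $ZX=0$, and $\operatorname{rank}X=r$. The map $H\mapsto\Lambda H\Lambda$ preserves zero diagonals, so $\sigma>0$. By the min-max principle, $\alpha\lambda_i(Z_0)\le z_i\le\beta\lambda_i(Z_0)$. $\square$

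LEMMA 2.2. *The regular cost matrices form an open set, on which $r$ is locally constant and $\kappa$ is continuous.*

*Proof.* Let $C$ be regular and $C'\to C$. Since $X$ is unique and the feasible set is compact, all optimal $X'$ converge to $X$. Hence $y'=\operatorname{diag}(C'X')\to y^*$ and $Z'\to Z$. Eventually $\operatorname{rank}X'\ge r$ and $\operatorname{rank}Z'\ge n-r$, and $Z'X'=0$ forces equality in both. It follows that the kernel of $Z'$ converges to that of $Z$, and so do $\sigma$ and $\kappa$. $\square$

**3. Comparison with the Laplace matrix.** Let $L_{|C|}$ be the Laplace matrix of $G$ with weights $|c_{ij}|$, and let $L_G$ be the one with unit weights. Then $L_{|C|}\preceq\bar c\,L_G$.

**3.1. Arbitrary graphs.** The basic inequality needs no assumption on the signs or on uniqueness.

THEOREM 3.1. *For every cost matrix and $1\le k\le n$,*

$$\sum_{i=1}^kz_i\le\sum_{i=1}^k\lambda_i(L_{|C|}).\tag{3.1}$$

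*In particular, $z_{k+1}\le2\lambda_{2k}(L_{|C|})$ for $k\le n/2$.*

*Proof.* Since $|X_{ij}|\le1$, (2.2) gives $Z\circ X\preceq L_{|C|}$. Let $Y$ be the orthogonal projector onto eigenvectors for the $k$ smallest eigenvalues of $L_{|C|}$. By the Schur product theorem,

$$0\preceq X\circ Y\preceq X\circ I=I,\qquad\operatorname{tr}(X\circ Y)=k.$$

Ky Fan's minimum principle yields

$$\sum_{i=1}^kz_i\le\langle Z,X\circ Y\rangle=\langle Z\circ X,Y\rangle\le\langle L_{|C|},Y\rangle .$$

For the last claim apply (3.1) with $2k$ in place of $k$, and bound its left side from below by $kz_{k+1}$. $\square$

If all weights are nonnegative, then $X=ee^T$ is optimal and $Z=L_{|C|}$, so (3.1) is sharp on every graph.

**3.2. Tori and planar graphs.** The torus $T=T_{p,q}$, $p\ge q\ge3$, has $q$ rows and $p$ columns, both arranged cyclically. The eigenvalues of $L_T$ are $4\sin^2(\pi a/p)+4\sin^2(\pi b/q)$ for $a\in\mathbb Z_p$, $b\in\mathbb Z_q$. They satisfy

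$$\lambda_k(L_T)\le\pi^2\min\Big\{\frac{8k}{pq},\ \frac{k^2}{p^2}\Big\}.\tag{3.2}$$

For the first bound put $t=\sqrt{k/(pq)}$ and count the pairs with $|a|\le tp$, $|b|\le tq$. For the second count those with $|a|\le k/2$, $b=0$. If $t\ge1/2$, or $k\ge p$, the respective bound exceeds $8\geq\|L_T\|$.

On the torus the comparison extends to the nonoptimal points that an algorithm visits.

PROPOSITION 3.2. *Let $C$ be a cost matrix on $T_{p,q}$, let $y\in\mathbb R^n$, and let $k\le n/2$. The $k+1$ largest eigenvalues of $C-\operatorname{Diag}(y)$ lie in an interval of length at most*

$$8\pi^2\bar c\,\min\Big\{\frac{4k}{pq},\ \frac{k^2}{p^2}\Big\}+\frac{2(f(y)-f^*)}n .$$

*Proof.* Put $\tilde y=y+\lambda_{\max}(C-\operatorname{Diag}(y))\,e$ and $\tilde Z=\operatorname{Diag}(\tilde y)-C\succeq0$. Then $e^T\tilde y=f(y)$ and

$$\tilde Z\circ X\preceq\bar c\,L_T+\operatorname{Diag}(\tilde y-y^*).$$

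Repeat the preceding proof with the Hermitian projector $Y$ onto complex Fourier vectors for the $2k$ smallest eigenvalues of $L_T$. All its diagonal entries equal $2k/n$. We obtain

$$k\lambda_{k+1}(\tilde Z)\le2k\bar c\,\lambda_{2k}(L_T)+2k(f(y)-f^*)/n,$$

and (3.2) completes the proof. $\square$

To bound the gap we need a bound on the multiplicity as well.

COROLLARY 3.3. (i) *If all weights on $T_{p,q}$ are nonzero, then $\kappa\le32\pi^2\min\{1/p,\,q^2/p^2\}$.*

(ii) *If $G$ is planar with maximum degree at most $\Delta$ and $\sigma>0$, then $\kappa\le K_\Delta/\sqrt n$, where $K_\Delta$ depends on $\Delta$ only.*

*Proof.* (i) We use zero forcing [1]. Suppose that $Z\psi=0$ and that $\psi$ vanishes on two adjacent columns. The equations at the vertices of the second column show that $\psi$ vanishes on the next one. Continuing, we get $\psi=0$. Thus $r\le2q$. For $p\ge4$, Theorem 3.1 and (2.1) give $\kappa\le\lambda_{4q}(L_T)$, and (3.2) applies. For $p=3$ the bound exceeds one.

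(ii) We may assume $n\ge8$, so that $r\le\sqrt{2n}\le n/2$. As before, $\kappa\le\lambda_{2r}(L_G)$. Kelner, Lee, Price, and Teng [11] prove that $\lambda_k(L_G)=O(k/n)$ for planar graphs of bounded degree, uniformly in $k$. $\square$

REMARK 3.4. *Nondegeneracy is needed in* (ii). *Take a chain of triangles in which consecutive triangles share one vertex, with all weights $-1$. Let $N$ be the triangle-vertex incidence matrix. Placing the vertices of each triangle at mutual angles of $120^\circ$ shows that $Z=N^TN$. The matrix $NN^T$ is tridiagonal with entries $1,3,1$, so $\kappa\ge1/5$. Here neither $X$ nor the maximum cut is unique, and the gap stays open.*

**4. Gap, diameter, and nondegeneracy.** For Laplace matrices a large diameter forces a small gap. For a multiple eigenvalue it forces either a small gap or poor conditioning.

THEOREM 4.1. *Let $G$ be connected with diameter $D$, and let $C\ne0$ be a cost matrix on $G$. Then*

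$$\sigma\le4\sqrt n\,\exp\big(-(D-2)\sqrt\kappa\,\big).$$

*In particular, if $\sigma>0$ and $D>2$, then $\kappa\le(D-2)^{-2}\log^2(4\sqrt n/\sigma)$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $\ker Z$, and put $\ell=\lfloor(D-1)/2\rfloor$. Scaling the Chebyshev polynomial to $[z_{r+1},z_n]$ gives a polynomial $P$ of degree at most $\ell$ with $P(0)=1$ and

$$\|P(Z)-\Pi\|\le2\Big(\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\Big)^\ell\le\theta:=2\exp(-2\ell\sqrt\kappa).$$

Choose vertices $i,j$ at distance $D$, and put $a=\Pi e_i$, $b=\Pi e_j$. The vectors $P(Z)e_i$ and $P(Z)e_j$ are supported in the balls of radius $\ell$ around $i$ and $j$, which are disjoint. Hence the restriction of $b$ to the first ball has norm at most $\theta$, and so has the restriction of $a$ to its complement. This gives

$$\|a\circ b\|^2\le\theta^2(\|a\|^2+\|b\|^2).$$

Since $ZX=0$ and $\operatorname{tr}X=n$, we have $X\preceq n\Pi$. Therefore $\|a\|^2=\Pi_{ii}\ge1/n$, and likewise $\|b\|^2\ge1/n$.

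The matrix $H=ab^T+ba^T$ satisfies $ZH=0$, $\operatorname{diag}(H)=2\,a\circ b$, and $\|H\|_F^2\ge2\|a\|^2\|b\|^2$. Thus

$$\sigma^2\le2\theta^2(\|a\|^{-2}+\|b\|^{-2})\le4n\theta^2.$$

Finally, $2\ell\ge D-2$. $\square$

**5. Weights with a large gap.** We now show that both parts of Corollary 3.3 are sharp. We first study a linear recursion, then realize it by weights on the grid, and finally construct the primal matrix. The letter $K$ denotes positive absolute constants that may change from line to line.

Assume $p\ge q\ge18$ and put

$$m=\lfloor q/3\rfloor,\qquad \ell=\min\{\lfloor p/3\rfloor-1,\ \lfloor m^2/10\rfloor\},\qquad d=\lfloor p/(\ell+1)\rfloor.$$

Then $m\ge6$, $d\ge3$, and

$$m/2\le\ell\le m^2/10,\qquad\ell\ge\min\{p,q^2\}/K.\tag{5.1}$$

**5.1. A recursion on the cylinder.** Consider arrays $\xi=(\xi_{j,a})$ with $j\in\mathbb Z_m$ and $0\le a\le\ell$. Put $g_a=\sqrt{a/\ell}$ and define

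$$(B\xi)_{j,a}=g_a\xi_{j,a}-\tfrac12(\xi_{j,a-1}+\xi_{j+1,a-1}),\qquad1\le a\le\ell.$$

An element of $\ker B$ is determined by its $m$ free values $\xi_{j,0}$. Let $\omega_k=\exp(2\pi\sqrt{-1}\,k/m)$ and $\tau_k=(1+\omega_k)/2$. With the convention $0^0=1$, a basis of the complexified kernel is

$$\xi^k_{j,a}=\omega_k^j\,\tau_k^a\,\sqrt{\ell^a/a!},\qquad k\in\mathbb Z_m.\tag{5.2}$$

The growth of the coefficients $g_a$ is what opens the gap.

LEMMA 5.1. *$BB^T\succeq I/\ell$.*

*Proof.* The Fourier transform in $j$ splits $B$ into matrices $B_k$ with $(B_k\xi)_a=g_a\xi_a-\tau_k\xi_{a-1}$. Let $t=|\tau_k|$ and $\varphi\in\mathbb C^\ell$. Using $2g_at|\varphi_a||\varphi_{a+1}|\le t^2|\varphi_a|^2+g_a^2|\varphi_{a+1}|^2$ and $g_0=0$, we get

$$
\begin{aligned}
\varphi^*B_kB_k^*\varphi&\ge\sum_{a=1}^\ell(g_a^2+t^2)|\varphi_a|^2-\sum_{a=1}^{\ell-1}2g_at|\varphi_a||\varphi_{a+1}|\\
&\ge\sum_{a=1}^\ell(g_a^2-g_{a-1}^2)|\varphi_a|^2=\|\varphi\|^2/\ell.\qquad\square
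\end{aligned}
$$

**5.2. Transfer to the square grid.** The graph of $B^TB$ contains triangles, so it cannot be used directly. We represent each variable by a connected set of grid vertices and each equation by a unit square.

Divide the rows of $T_{p,q}$ into $m$ consecutive bands of height $3$ or $4$. Index them by $j\in\mathbb Z_m$, with band $j+1$ directly below band $j$. Divide the columns into consecutive intervals $a=0,\dots,\ell$ of width $d$ or $d+1$. Band $j$ and interval $a$ meet in the *block* $(j,a)$.

We distribute the vertices among sets $W_{j,a}$, called *wires*. The whole block $(j,0)$ belongs to $W_{j,0}$. For $a\ge1$, a $3\times3$ block $(j,a)$ is distributed as follows:

$$
\begin{array}{lll}
W_{j,a-1}&W_{j,a-1}&W_{j,a}\\
W_{j,a-1}&W_{j,a}&W_{j,a}\\
\ \ast&W_{j+1,a-1}&W_{j,a}
\end{array}
$$

In a larger block the top row and the last column of this pattern are repeated. The starred vertex belongs to no wire.

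Each wire is connected. Indeed, the part of $W_{j,a}$ in block $(j,a+1)$ is adjacent to the last column of block $(j,a)$, and its single vertex in block $(j-1,a+1)$ lies directly above that part. Each wire has at most $4(d+1)+6\le8d$ vertices.

For $a\ge1$ consider the unit square in the lower left corner of block $(j,a)$. Write the entries of $x\in\mathbb R^n$ on this square as $\begin{pmatrix}x_{11}&x_{12}\\x_{21}&x_{22}\end{pmatrix}$, and put

$$F_{j,a}(x)=\Big(g_ax_{12}-\frac{x_{11}+x_{22}}2\Big)^2+\Big(x_{21}-x_{11}+\frac{x_{22}}4\Big)^2.$$

The products $x_{11}x_{22}$ cancel, and $x_{12}x_{21}$ does not occur. So all mixed terms of $F_{j,a}$ belong to edges of the grid. Let $E_{j,a}(x)$ be the sum of $(x_u-x_v)^2$ over the edges $uv$ inside $W_{j,a}$, and define $Z_0\succeq0$ by

$$x^TZ_0x=\sum_{j,a}E_{j,a}(x)+\sum_{j,\ a\ge1}F_{j,a}(x).\tag{5.3}$$

No edge between the last and the first column is used. Thus $Z_0$ is supported on a cylindrical grid, which is planar.

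A vector lies in $\ker Z_0$ exactly if it is constant on each wire, the array $\xi$ of these constants lies in $\ker B$, and the starred entry of each block $(j,a)$ equals $\xi_{j,a-1}-\xi_{j+1,a-1}/4$. Hence $\dim\ker Z_0=m$. We write $x^k$ for the complex null vector corresponding to (5.2).

LEMMA 5.2. *$\lambda_n(Z_0)\le K$ and $\lambda_{m+1}(Z_0)\ge\ell/(Kp^2)$.*

*Proof.* Each vertex occurs in a bounded number of squares in (5.3), with bounded coefficients. This proves the first claim.

For the second, let $x\in\mathbb R^n$ and $\mathcal E=x^TZ_0x$. Let $\xi_{j,a}$ be the entry of $x$ at some fixed vertex of $W_{j,a}$. The Cauchy–Schwarz inequality along a path in the wire gives

$$(x_u-\xi_{j,a})^2\le8d\,E_{j,a}(x)\qquad\text{for }u\in W_{j,a}.\tag{5.4}$$

The number $(B\xi)_{j,a}$ differs from the first bracket of $F_{j,a}(x)$ by three such differences, with coefficients of modulus at most one. Each wire meets at most three of the unit squares. Therefore $\|B\xi\|^2\le Kd\,\mathcal E$.

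By Lemma 5.1 there is $\xi'\in\ker B$ with $\|\xi-\xi'\|^2\le K\ell d\,\mathcal E$. Let $x'\in\ker Z_0$ correspond to $\xi'$. By (5.4), the sum of $(x_u-x'_u)^2$ over all vertices in wires is at most

$$Kd^2\mathcal E+Kd\,\|\xi-\xi'\|^2\le K\ell d^2\mathcal E.$$

At a starred vertex, $x_{21}-x'_{21}$ equals the second bracket of $F_{j,a}(x)$ plus $(x_{11}-x'_{11})-(x_{22}-x'_{22})/4$. Hence $\|x-x'\|^2\le K\ell d^2\mathcal E$. This shows $\lambda_{m+1}(Z_0)\ge1/(K\ell d^2)$, and $d\le p/\ell$. $\square$

**5.3. The primal matrix.** The null vector $x^k$ is concentrated near $a=\ell|\tau_k|^2$. We need a combination of null vectors that covers all columns evenly.

LEMMA 5.3. *There is $X_0\succeq0$ with range $\ker Z_0$ and all diagonal entries in $[1/K,K]$.*

*Proof.* Put $s_k=\sqrt\ell\,|\tau_k|=\sqrt\ell\,|\cos(\pi k/m)|$. By (5.1), consecutive values differ by less than one. They decrease from $s_0=\sqrt\ell$ to $s_{\lfloor m/2\rfloor}<1$. So for each integer $i$ with $0\le i\le\sqrt\ell$ we can choose $k(i)$ with $i\le s_{k(i)}\le i+1$.

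Let $\mu_i=s_{k(i)}^2$, let $\Pi_0$ be the orthogonal projector onto $\ker Z_0$, and define

$$X_0=\Pi_0+\operatorname{Re}\sum_i(1+i)\exp(-\mu_i)\,x^{k(i)}(x^{k(i)})^*.$$

This matrix is positive semidefinite with range $\ker Z_0$, and the diagonal of $\Pi_0$ lies in $[0,1]$. At a vertex of $W_{j,a}$ the second term has the diagonal entry

$$\delta_a=\sum_i(1+i)\exp(-\mu_i)\,\mu_i^a/a!\,.$$

At the starred vertex of block $(j,a)$ its entry lies between $\frac9{16}\delta_{a-1}$ and $\frac{25}{16}\delta_{a-1}$, because $\frac34\le|1-\omega_k/4|\le\frac54$. It remains to bound $\delta_a$ for $0\le a\le\ell$.

By Stirling's formula, $\exp(-\mu)\mu^a/a!$ agrees up to absolute constant factors with

$$\frac{\exp(-h(\mu,a))}{1+\sqrt a},\qquad h(\mu,a)=\mu-a+a\log(a/\mu),$$

where $h(\mu,0)=\mu$, and $h(0,a)=\infty$ for $a>0$. Applying $\log t\le t-1$ to $\sqrt{\mu/a}$ and to $a/\mu$ gives

$$(\sqrt\mu-\sqrt a)^2\le h(\mu,a)\le(\mu-a)^2/\mu\qquad(\mu>0).$$

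The left inequality also holds for $\mu=0$ and yields

$$\delta_a\le K\sum_i(1+|i-\sqrt a|)\exp\big(-(s_{k(i)}-\sqrt a)^2\big)\le K.$$

For the lower bound keep only the term $i=\lfloor\sqrt a\rfloor$. If $a=0$, then $h=\mu_0\le1$. If $a\ge1$, then $|\sqrt{\mu_i}-\sqrt a|\le1$ and $\sqrt a\le2\sqrt{\mu_i}$, so $h\le9$. In both cases $\delta_a\ge1/K$. $\square$

LEMMA 5.4. *If $H$ is symmetric, $Z_0H=0$, and $\operatorname{diag}(H)=0$, then $H=0$.*

*Proof.* Write $H=\sum_{k,k'}H_{kk'}\,x^k(x^{k'})^T$ with complex coefficients $H_{kk'}=H_{k'k}$. Its diagonal entry on $W_{j,a}$ is

$$\frac{\ell^a}{a!}\sum_{k,k'}H_{kk'}\,\omega_{k+k'}^j(\tau_k\tau_{k'})^a .$$

Taking the Fourier transform in $j$, we obtain for every $t\in\mathbb Z_m$

$$\sum_{k+k'=t}H_{kk'}(\tau_k\tau_{k'})^a=0,\qquad a=0,\dots,\ell.\tag{5.5}$$

Here $4\tau_k\tau_{k'}=1+\omega_t+(\omega_k+\omega_{k'})$ and $\omega_k\omega_{k'}=\omega_t$. Two numbers are determined by their sum and product. Hence distinct unordered pairs $\{k,k'\}$ in (5.5) give distinct values $\tau_k\tau_{k'}$. There are at most $m/2+1\le\ell+1$ such pairs. So (5.5) is a Vandermonde system with only the zero solution. $\square$

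We can now state the main result.

THEOREM 5.5. *There is an absolute constant $c_0>0$ with the following property. For all $p\ge q\ge3$, the supremum of $\kappa$ over the cost matrices on $T_{p,q}$ with nonzero weights satisfies*

$$c_0\min\Big\{\frac1p,\frac{q^2}{p^2}\Big\}\le\sup\kappa\le32\pi^2\min\Big\{\frac1p,\frac{q^2}{p^2}\Big\}.$$

*The lower bound holds on a nonempty open set of regular cost matrices. Moreover, for every $n=p^2$ with $p\ge18$, there is a regular cost matrix with $\kappa\ge c_0/\sqrt n$ on a planar graph with $n$ vertices and maximum degree four.*

*Proof.* The upper bound is Corollary 3.3(i).

Let $q\ge18$. Lemmas 5.2–5.4 and 2.1 give a regular cost matrix on the cylindrical grid with $\kappa\ge\ell/(Kp^2)$. By (5.1) this has the required order. The case $p=q$ proves the planar statement. By Lemma 2.2, half of this bound persists in a neighborhood within the cost matrices on $T_{p,q}$. Those with nonzero weights form a nonempty open subset of this neighborhood.

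For $q<18$ take unit weights. This cost matrix is regular, with $Z=L_T$ and $\kappa\ge\frac12\sin^2(\pi/p)\ge2/p^2$. Apply Lemma 2.2 again. $\square$

REMARK 5.6. *By Theorem 4.1, for $q\ge18$ all weights that reach the lower bound have $\sigma\le4\sqrt n\exp(-\min\{\sqrt p,q\}/K)$. On large square tori the largest gaps therefore occur only for extremely ill-conditioned instances.*

**6. Random weights.** Theorem 3.1 does not use the rank of $X$. We show that on the torus the local rank of $X$ multiplies the number of small eigenvalues. We count these by $\operatorname{tr}(Z+\varepsilon I)^{-1}$.

For comparison, $L_T$ has at most $(1+p\sqrt t/2)(1+q\sqrt t/2)$ eigenvalues in $[0,t]$. Summing over dyadic intervals gives

$$\operatorname{tr}(L_T+\varepsilon I)^{-1}\le Kn\log(1/\varepsilon)\qquad\text{for }4/q^2\le\varepsilon\le1/2.\tag{6.1}$$

**6.1. Local rank and small eigenvalues.** Write $X=VV^T$, where $V$ has rows $v_i^T$ of unit length. In this section the distance between two vertices is the larger of their two cyclic coordinate distances. For $2R+1\le q$, let $N_R(u)$ be the box of vertices within distance $R$ of $u$. For $\delta>0$ put

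$$M_R(u)=\frac1{(2R+1)^2}\sum_{i\in N_R(u)}v_iv_i^T,\qquad
\rho_\delta(R)=\frac1n\sum_u\operatorname{tr}\big[M_R(u)(M_R(u)+\delta I)^{-1}\big].$$

Each $M_R(u)$ has trace one. The number $\rho_\delta(R)$ is the average numerical rank of $X$ on boxes of radius $R$, at tolerance $\delta$.

LEMMA 6.1. *Let $C$ be a cost matrix on $T_{p,q}$ with $\bar c\le1$. Let $t\ge1$ be an integer with $q\ge2\cdot4^{t+1}+1$, and let $0<\varepsilon\le16^{-t}$. Then for every $\delta>0$,*

$$\frac1n\operatorname{tr}(Z+\varepsilon I)^{-1}\ge\frac1{1312}\Big(\sum_{s=2}^{t+1}\rho_\delta(4^s)-\frac1\delta\Big).$$

*Proof.* Fix a vertex $i$. For $s=1,\dots,t$ put $R_s=4^s$ and

$$a_s=(M_{R_s}(i)+\delta I)^{-1}v_i,\qquad b_s(i)=v_i^Ta_s,\qquad\psi_s=Va_s\in\ker Z.$$

Then

$$\sum_{j\in N_{R_s}(i)}\psi_s(j)^2=(2R_s+1)^2a_s^TM_{R_s}(i)a_s\le9R_s^2\,b_s(i).\tag{6.2}$$

Let $\varphi_s$ equal one up to distance $R_s/2$ from $i$, vanish from distance $R_s$ on, and be linear in the distance in between. Put $x_s=\varphi_s\circ\psi_s$. The function $\varphi_s$ changes by at most $2/R_s$ along an edge, and only along edges inside $N_{R_s}(i)$. Apply (2.2) with $Y=\psi_s\psi_s^T$. Since all degrees are four, (6.2) gives $x_s^TZx_s\le72\,b_s(i)$.

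For $s<s'$, the function $\varphi_{s'}$ equals one on the support of $x_s$ and on its neighbors. Hence $x_s^TZx_{s'}=x_s^TZ\psi_{s'}=0$.

Let $x=\sum_sx_s$ and $b=\sum_sb_s(i)$. Then $x(i)=b$ and $x^TZx\le72b$. By (6.2) and the Cauchy–Schwarz inequality, $\|x\|^2\le9b\sum_sR_s^2\le10\cdot16^tb$. Therefore

$$[(Z+\varepsilon I)^{-1}]_{ii}\ge\frac{x(i)^2}{x^T(Z+\varepsilon I)x}\ge\frac1{82}\sum_{s=1}^tb_s(i).\tag{6.3}$$

Next we average over $i$. Let $R=R_s$. If $i\in N_R(u)$, then $N_R(i)\subseteq N_{4R}(u)$, and so $M_R(i)\preceq16M_{4R}(u)$. Averaging first over $i\in N_R(u)$ and then over $u$ gives

$$\frac1n\sum_ib_s(i)\ge\frac1{16n}\sum_u\operatorname{tr}\big[M_R(u)(M_{4R}(u)+\delta I)^{-1}\big].\tag{6.4}$$

Put $h_R(u)=\log\det(I+M_R(u)/\delta)$, which lies in $[0,1/\delta]$. Omitting the argument $u$, concavity of $\log\det$ yields

$$\operatorname{tr}\big[M_R(M_{4R}+\delta I)^{-1}\big]\ge\operatorname{tr}\big[M_{4R}(M_{4R}+\delta I)^{-1}\big]-(h_{4R}-h_R).$$

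When we sum over $s$, the last terms telescope to at most $1/\delta$. The claim follows from (6.3) and (6.4). $\square$

**6.2. Patches of high rank.** It remains to show that the local rank is unbounded for random weights. The following patch is a square grid version of the triangular example in [7].

LEMMA 6.2. *For every $k\ge2$ there are a vertex set $S$ in the $3k\times3k$ planar grid and a cost matrix $C^0$ on the induced subgraph whose relaxation has a unique solution $X^0$, of rank $k$.*

*Proof.* Use the layout of §5.2 with $3\times3$ blocks $(j,a)$, $1\le j\le k$, $0\le a<k$. Do not close the bands cyclically, and set $g_a=1$. Keep the wires $W_{j,a}$ and the forms $F_{j,a}$ with $j+a\le k$. Let $S$ consist of the vertices involved, and define $Z_0$ by (5.3).

The kernel of $Z_0$ is parametrized by $\xi_{1,0},\dots,\xi_{k,0}$, and

$$\xi_{j,a}=2^{-a}\sum_{i=0}^a\binom ai\xi_{j+i,0}.$$

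No coordinate vanishes identically on the kernel. So the orthogonal projector $X_0$ onto it has positive diagonal.

A symmetric $H$ with $Z_0H=0$ is determined by its entries $H_{jj'}$ between the wires $W_{j,0}$ and $W_{j',0}$. Its diagonal entry on $W_{j,a}$ is a nonzero multiple of $H_{j,j+a}$ plus a combination of entries whose indices differ by less than $a$. By induction on $a$, a zero diagonal forces $H=0$. Now apply Lemma 2.1. $\square$

THEOREM 6.3. *Let the weights on $T_{p,q}$ be independent, with a common distribution on $[-1,1]$ whose support contains a neighborhood of zero. For every $\Gamma>0$ there is $\varepsilon_0>0$, depending only on $\Gamma$ and the distribution, such that*

$$\mathbb E\operatorname{tr}(Z+\varepsilon I)^{-1}\ge\Gamma\,n\log(1/\varepsilon)$$

*whenever $0<\varepsilon\le\varepsilon_0$ and $p\ge q\ge9/\sqrt\varepsilon$.*

*Proof.* Fix $k$ and take $S$, $C^0$, $X^0$ from Lemma 6.2. After scaling, all entries of $C^0$ lie in the support. Let $\nu>0$ be the smallest nonzero eigenvalue of $X^0$.

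Call a translate of $S$ *good* if the weights inside it differ from those of $C^0$ by at most $\eta$, and the weights of the edges leaving it have modulus at most $\eta$. On a good translate compare $X$ with the feasible matrix $X^0\oplus X_{S^cS^c}$. Optimality of $X$ gives

$$\langle C^0,X_{SS}\rangle\ge\langle C^0,X^0\rangle-K\eta|S|.$$

By uniqueness of $X^0$ and compactness, we can fix $\eta>0$ so small that $X_{SS}$ then has $k$ eigenvalues of at least $\nu/2$. The same holds for $\sum_{i\in S}v_iv_i^T$, which has the same nonzero eigenvalues. A translate is good with some probability $\pi_0>0$ that does not depend on $p$ and $q$.

For $R\ge3k+2$, the box $N_R(u)$ contains at least $R^2/(3k+2)^2$ disjoint boxes of side $3k+2$. Place a translate of $S$ in the interior of each. These translates are good independently. By the law of large numbers there is $R_0$ such that, for $R\ge R_0$, the fraction of good ones is at least $\pi_0/2$ with probability at least $1/2$. On this event

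$$M_R(u)\succeq\beta\,\overline M,\qquad\beta=\frac{\pi_0}{18(3k+2)^2},$$

where $\overline M$ is the mean of the matrices $\sum_{i\in S}v_iv_i^T$ over the good translates.

Put $\delta=\beta\nu/2$. The function $M\mapsto\operatorname{tr}[M(M+\delta I)^{-1}]$ is increasing and concave on the semidefinite cone. On the event above, its value at $M_R(u)$ is therefore at least $k/2$.

Apply Lemma 6.1 with the largest $t$ such that $16^t\le1/\varepsilon$. Then $q\ge9\cdot4^t\ge2\cdot4^{t+1}+1$ and $t\ge\frac13\log(1/\varepsilon)-1$. Taking expectations, we obtain

$$\frac1n\,\mathbb E\operatorname{tr}(Z+\varepsilon I)^{-1}\ge\frac k{12\cdot1312}\log(1/\varepsilon)-K',$$

where $K'$ depends only on $k$ and the distribution. Choose first $k$ large and then $\varepsilon_0$ small. $\square$

**7. Conclusions and extensions.** The eigenvalue cluster observed in [10] on toroidal grids cannot be removed by changing the weights. For nonzero weights the best possible relative gap has order $\min\{1/p,q^2/p^2\}$, and for polynomially conditioned instances the gap is $O(p^{-2}\log^2n)$. The cluster is already present at nearly optimal points, so it affects the eigenvalue computations before the optimum is reached.

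For the tori $G_{11}$, $G_{12}$, $G_{13}$ of [10], the quantity $\min\{1/p,q^2/p^2\}$ equals $0.0064$, $0.02$, and $0.031$. The reported running times are about $45$, $31$, and $19$ minutes. This agrees with our results, but our constants are too large to predict the eigenvalues of instances of this size.

The proof of Theorem 3.1 uses only $X,Z\succeq0$, $ZX=0$, and $\operatorname{diag}(X)=e$. It therefore applies after cutting planes have been added, with the weights $|Z_{ij}|$ in place of $|c_{ij}|$.

Two questions remain open. The upper bounds of §§3 and 4 cover weights $\pm1$, but the construction of §5 and Theorem 6.3 both use small weights. We do not know whether their conclusions hold for weights $\pm1$. Nor have we shown that random weights on the torus give a polynomial lower bound on $\sigma$. By Theorem 4.1, such a bound would place their gap below $p^{-2}$ up to logarithmic factors.

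**Appendix. Notation.**

| | |
|---|---|
| $e$, $e_i$ | all-ones vector, $i$th unit vector |
| $\lambda_k(A)$ | $k$th smallest eigenvalue of $A$ |
| $A\preceq B$ | $B-A$ is positive semidefinite |
| $\langle A,B\rangle$ | trace inner product |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $A\circ B$ | entrywise product of matrices or vectors |
| $\operatorname{diag}(A)$, $\operatorname{Diag}(y)$ | diagonal of $A$, diagonal matrix with diagonal $y$ |
| $X_{SS}$ | principal submatrix of $X$ on $S$ |
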